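# Optimal separation of drift and input map in the ANOVA approximation of control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a control-affine system can be learned from $M$ independent noise-free samples. Known bounds for its ANOVA approximation measure the excitation by the smallest eigenvalue $\lambda_-$ of the moment matrix of the control. We determine the optimal dependence on the control distribution. The states are Chebyshev distributed, and the controls are independent with arbitrary known non-degenerate distributions on $[-1,1]$. Drift and input map have mixed smoothness $s>\frac12$ and a common prescribed ANOVA structure, which contains the constant and at least two univariate terms. We find the minimal mean squared errors for the drift, the input map and the dynamics, up to constants depending only on $s$, the superposition dimension and the number of inputs. They are governed by a truncated variance and are not determined by $\lambda_-$. For one input, fixed dimension and $\lambda_-\ge M^{-1/2}$, the error for the input map exceeds that for an uncontrolled function by a factor between $\lambda_-^{-2s/(2s+1)}$ and $\lambda_-^{-2s}$, and every intermediate power occurs. For one state, one input and $s\ge1$ the formula fails, and the optimal exponent for symmetric two-point controls drops to $s/(s+1)$.

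## 1. Introduction

The effect of an actuator can only be learned from data in which the control varies, while the operation of a plant often requires this variation to be small or rare. We study the resulting loss of accuracy for systems
$$x^+=F(x)+G(x)u,\qquad x\in[-1,1]^d,\quad u\in[-1,1]^m,$$
which are observed without noise at $M$ independent random pairs $(x^i,u^i)$.

Kircheis, Potts, Schaller and Worthmann [9] approximate such systems by a coupled least squares fit in spaces of low-order ANOVA terms. Their analysis involves the smallest eigenvalue $\lambda_-$ of the second moment matrix of $(1,u)$, which for $m=1$ is comparable to the variance of $u$. It enters twice. The number of basis functions is limited by a multiple of $\lambda_-M/\log M$ [9, Theorem 3.8], and separating $F$ from $G$ costs a factor $1/\lambda_-$ [9, Remark 3.10]. Let $\tau(n)$ be the worst-case squared error of the best $n$ basis functions on the unit ball of the smoothness class. The resulting bound on the squared error of $G$ is then no smaller than $\lambda_-^{-1}\tau(\lambda_-M)$.

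We show how far this can be improved by any method. For Chebyshev distributed states, $d\ge2$ and the classes of Section 2.1, the minimal mean squared error for $G$ is of order
$$\inf_{t>0}\ \max\Big\{\frac{\tau(M)}{t^2},\ \tau\Big(M\,\mathbb E\min\Big\{1,\frac{(u-\bar u)^2}{t^2}\Big\}\Big)\Big\},\tag{1.1}$$
where $\bar u$ is a median of the control. The constants do not depend on $M$, $d$ or the control distribution. The mechanism is that the unresolved part of the drift acts like noise of variance $\tau(M)$. A sample with $|u-\bar u|\ge t$ is worth one value of $G$ to accuracy $\sqrt{\tau(M)}/t$, and smaller deviations count fractionally.

The main difficulty is the lower bound. A smooth drift cancels between nearby states, and one has to show that no method gains from this. For $d=1$ there is such a gain, and (1.1) is false.

Let us relate this to earlier work. For uncontrolled functions, the order $\tau(M)$ follows from the lower bound of Novak [14] and the multilevel method of Krieg [10], which refines [16]. Our algorithm is a weighted version of that method. For binary $u$, the input map is a heterogeneous treatment effect. Minimax rates for noisy responses are given in [7, 11], and their dependence on the overlap is studied in [8]. Closest to our question is the work of Gao and Han [5], which allows vanishing noise. For random designs, they obtain rates up to logarithms for binary treatments and isotropic Hölder smoothness at most one. Our method for $d=1$ uses their idea of keeping only very close pairs of samples. Truncated variances are classical in the theory of concentration functions [4]. We are not aware of an earlier result that determines the error for general control distributions.

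**Contribution and outline.** Section 2 introduces the function classes and proves a bound for inverse kernel matrices at random points, see Proposition 2.6. Section 3 contains the main results. We construct an optimal method in Section 3.2 and prove (1.1) in Theorem 3.7, together with formulas for the drift, the dynamics and several inputs. Corollary 3.8 shows that the best bound in terms of $\lambda_-$ alone is $\tau(\lambda_-M)$. In contrast, the factor $1/\lambda_-$ cannot be avoided if one draw of the samples has to serve all systems, see Proposition 3.10. The case $d=1$ is treated in Theorem 3.11. Section 4 gives examples, and Section 5 concludes.

## 2. ANOVA classes of scalar-valued functions

### 2.1. Definition

We equip $[-1,1]^d$ with the Chebyshev probability measure, so that the angles $\theta_j=\arccos x_j$ are independent and uniform on $[0,\pi]$. The corresponding $L_2$-norm is $\|\cdot\|$. The functions
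$$\varphi_k(x)=\prod_{j\in\operatorname{supp}k}\sqrt2\cos(k_j\theta_j),\qquad k\in\mathbb N_0^d,$$
form an orthonormal basis, and $c_k(f)$ denotes the coefficients of $f$. As in [9], we fix $s>\frac12$ and put
$$\|f\|_s^2=\sum_k\beta(k)\,c_k(f)^2,\qquad\beta(k)=\prod_{j=1}^d(1+k_j^2)^s.$$
Functions of finite norm have absolutely convergent expansions, so their point values are well defined.

**Assumption 2.1.** The ANOVA structure $V$ is a family of subsets of $\{1,\dots,d\}$ of cardinality at most $q$. It contains $\varnothing$ and $\{1\}$ and, if $d\ge2$, also $\{2\}$.

This assumption is in force throughout. Let $\mathcal I=\{k:\operatorname{supp}k\in V\}$ and
$$\mathcal F=\{f:\ \|f\|_s\le1,\ c_k(f)=0\text{ for }k\notin\mathcal I\}.$$
Note that $\varphi_k^2\le2^q$ for $k\in\mathcal I$. We enumerate $\mathcal I=\{k^1,k^2,\dots\}$ by nondecreasing $\beta$ and set
$$\mathcal I_n=\{k^1,\dots,k^n\},\qquad\tau(y)=1/\beta(k^{\lfloor y\rfloor+1}),\quad y\ge0.$$
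Then $\tau$ decreases from $\tau(0)=1$ to $0$, and truncating $f\in\mathcal F$ to $\mathcal I_n$ leaves a squared error of at most $\tau(n)$.

Unless stated otherwise, the constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $s,q,m$, and on the exponents $p$ and $R$ where these occur.

**Lemma 2.2.** *For $y\ge0$, both $\tau(2y)$ and $\tau(y+1)$ are at least $6^{-s}\tau(y)$.*

*Proof.* To $k\ne0$ assign the two indices obtained by replacing its first nonzero entry $k_j$ by $2k_j$ or $2k_j+1$. To $0$ assign $0$ and $(1,0,\dots,0)$. All these indices are distinct and lie in $\mathcal I$, and $\beta$ grows by a factor of at most $6^s$. Hence $\tau(2n+1)\ge6^{-s}\tau(n)$ for $n\in\mathbb N_0$, which gives both claims. ∎

We also need a Nikolskii inequality whose constant is independent of $d$. It follows from the usual tensorization argument, cf. [1].

**Lemma 2.3.** *Let $2\le p<\infty$, and let $f$ be a linear combination of functions $\varphi_k$ with $k\in\mathcal I$ and $\prod_{j\in\operatorname{supp}k}k_j\le P$. Then $\|f\|_{L_p}\lesssim P^{1/2-1/p}\|f\|$.*

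*Proof.* Let $g$ have mean zero and let $a\ne0$ be a number. The function $t\mapsto\|a+tg\|_{L_p}^2$ has derivative zero at $0$. By Hölder's inequality, its second derivative is at most $2(p-1)\|g\|_{L_p}^2$. Hence $\|a+g\|_{L_p}^2\le a^2+(p-1)\|g\|_{L_p}^2$, which is also true for $a=0$. For univariate $f$, the Sobolev embedding $H^{1/2-1/p}\subset L_p$ on the circle now gives
$$\|f\|_{L_p}^2\le\sum_k\gamma(k)c_k(f)^2,\qquad\gamma(0)=1,\quad\gamma(k)=Ck^{1-2/p}\ \ (k\ge1).$$
For $f=\sum_kf_k(x_1,\dots,x_{d-1})\varphi_k(x_d)$, this and the triangle inequality in $L_{p/2}$ yield $\|f\|_{L_p}^2\le\sum_k\gamma(k)\|f_k\|_{L_p}^2$. By induction, $\|f\|_{L_p}^2\le\sum_kc_k(f)^2\prod_j\gamma(k_j)$. At most $q$ factors of each product differ from one. ∎

### 2.2. Kernel matrices at random points

Let $x^1,\dots,x^M$ be independent Chebyshev samples. For summable weights $w_k\ge0$, $k\in\mathcal I$, we define
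$$K_w=\Big(\sum_{k\in\mathcal I}w_k\varphi_k(x^i)\varphi_k(x^j)\Big)_{i,j=1}^M.$$
This is the covariance matrix of the values of a Gaussian random function whose coefficients are independent with variances $w_k$. We call $w$ *admissible* if
$$\sum_kw_k\beta(k)\le1\qquad\text{and}\qquad\sup_kw_k\beta(k)\le1/M.$$
We look for admissible weights such that $K_w^{-1}$ has, up to a constant, no larger trace than for white noise of variance $\tau(M)$. We write $\mathcal N(K,\lambda)$ for the number of eigenvalues of $K$ below $\lambda$.

The first ingredient is univariate. With $h=1/(100M)$ and $\bar s=\lceil s\rceil+1$, let
$$w^\circ_k=\frac{h^{2s+1}}{1+(hk)^{2\bar s}},\qquad k\in\mathbb N_0.$$
Since $w_k^\circ(1+k^2)^s\lesssim h/(1+h^2k^2)$, these weights are admissible after multiplication by a constant. For $f\in C_c^\infty(0,\pi)$, viewed as a function of the angle, Parseval's identity gives
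$$\|f\|_\circ^2:=\sum_k\frac{c_k(f)^2}{w_k^\circ}=\frac{h^{-2s-1}}\pi\int_0^\pi\big(f^2+h^{2\bar s}|f^{(\bar s)}|^2\big)\,d\theta.\tag{2.1}$$

Let $K^{(1)}$ and $K^{(2)}$ be the kernel matrices of $w^\circ$ in the first and second coordinate. Suppose that every $y\in\mathbb R^M$ can be written as
$$y_i=f_1(\theta_1^i)+f_2(\theta^i_2)\qquad\text{with}\qquad\|f_1\|_\circ^2+\|f_2\|_\circ^2\le\sum_i\Lambda_iy_i^2.$$
By the Cauchy–Schwarz inequality, $(v^\top y)^2\le v^\top(K^{(1)}+K^{(2)})v\cdot\sum_i\Lambda_iy_i^2$ for all $v$. The choice $y_i=v_i/\Lambda_i$ shows
$$K^{(1)}+K^{(2)}\succeq\operatorname{diag}(1/\Lambda_i).\tag{2.2}$$
The same holds for $K^{(1)}$ alone if always $f_2=0$.

Interpolation by sums of univariate functions is obstructed by closed paths of points, cf. [2]. Random points are unlikely to contain such paths even approximately, which leads to the following estimate.

**Lemma 2.4.** *Let $d\ge2$. There are an event $E_0$ of probability at least $0.98$ and random variables $Z_i\ge1$ with $\mathbb P(Z_i>n)\le2^{-n}$, $n\in\mathbb N$, such that on $E_0$*
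$$K^{(1)}+K^{(2)}\succeq cM^{-2s}\operatorname{diag}(Z_i^{-2}).$$

*Proof.* *Step 1: A random graph.* For $a\in\{1,2\}$, join $i\ne j$ by an edge of colour $a$ if $|\theta_a^i-\theta_a^j|\le2h$. The two colours are independent. Integrating out leaves shows that a given one-coloured forest with $n$ edges is present with probability at most $(4h/\pi)^n$.

Let $E_0$ be the event that all $\theta^i_1,\theta^i_2$ lie in $(h,\pi-h)$ and that no cycle uses both colours. Here a double edge counts as a cycle. In a cycle using both colours, each colour forms a forest. Therefore
$$\mathbb P(E_0^c)\le\frac{4Mh}\pi+\sum_{n\ge2}\Big(\frac{8Mh}\pi\Big)^n\le0.02.$$
Let $Z_i$ be the size of the component of $i$. If $Z_i>n$, the graph contains a tree with root $i$ and $n$ edges. There are at most $4^n$ shapes, $M^n$ labellings and $2^n$ colourings. Thus $\mathbb P(Z_i>n)\le(32Mh/\pi)^n\le2^{-n}$.

*Step 2: Splitting the data.* Assume $E_0$ and let $y\in\mathbb R^M$. Give an oriented edge $(i,j)$ the increment $0$ if it has colour 1, and $y_j-y_i$ if it has colour 2. Every cycle is one-coloured, so its increments sum to zero. Hence the increments are the differences of a vector $y'$ that vanishes at one vertex of each component.

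The vector $y'$ is constant along edges of colour 1, and $y''=y-y'$ is constant along edges of colour 2. Summing along a path in a component $\mathcal C$ gives $|y_i'|\le2\sum_{j\in\mathcal C}|y_j|$ and $|y''_i|\le3\sum_{j\in\mathcal C}|y_j|$ for $i\in\mathcal C$. Consequently,
$$|y'|^2+|y''|^2\le13\sum_iZ_i^2y_i^2.$$

*Step 3: Interpolation.* Consider a component of the graph of colour 1 with $n$ vertices. Its angles $\theta_1^i$ span an interval of length at most $2h(n-1)$, and the intervals of different components are more than $2h$ apart. Take a smooth cutoff at scale $h$ which equals one on this interval and is supported in its $h$-neighbourhood. By (2.1), its squared norm is at most $Ch^{-2s}n$.

The supports are disjoint, so a linear combination $f_1$ of the cutoffs satisfies $f_1(\theta_1^i)=y_i'$ and $\|f_1\|_\circ^2\lesssim M^{2s}|y'|^2$. We interpolate $y''$ in the second coordinate in the same way and apply (2.2). ∎

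The level $M^{-2s}$ is smaller than $\tau(M)$ if interactions are present or $d$ is large. The second ingredient has the correct level, but leaves some exceptional eigenvalues.

Let $\mathcal J_N\subset\mathcal I$ consist of all indices obtained from some $k\in\mathcal I_N$ by doubling an arbitrary subset of its nonzero entries. Then $|\mathcal J_N|\le2^qN$, and $\beta\le4^{sq}/\tau(N)$ on $\mathcal J_N$. Put
$$\kappa(x,y)=\frac1N\sum_{k\in\mathcal J_N}\varphi_k(x)\varphi_k(y),\qquad K^{[N]}=\big(\kappa(x^i,x^j)\big)_{i,j},\qquad L_N=N\tau(N)^{1/(2s)}.$$
We combine decoupling of Gram matrices, as in [15, Section 5.5], with Lemma 2.3. A related use of hypercontractivity for kernel matrices appears in [13]. We need the matrix Rosenthal inequality [12, Corollary 7.4] in the following form: for independent positive semidefinite random matrices $P_i$ of any size and every integer $R\ge3$,
$$\mathbb E\operatorname{tr}\Big(\sum_iP_i\Big)^R\le C_R\Big(\operatorname{tr}\Big(\sum_i\mathbb EP_i\Big)^R+\sum_i\mathbb E\operatorname{tr}P_i^R\Big).\tag{2.3}$$

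**Lemma 2.5.** *Let $c_0=\frac12(7/16)^q$. For integers $N\ge M$ and $R\ge3$,*
$$\mathbb E\,\mathcal N(K^{[N]},c_0)\lesssim M\big((M/N)^R+L_N^{1-R}\big).$$

*Proof.* *Step 1: The kernel.* We have $2\cos^2\theta+2\cos^22\theta\ge7/8$, and each index of $\mathcal J_N$ arises in at most $2^q$ ways. Hence $2c_0\le\kappa(x,x)\le4^q$. Orthonormality gives $\mathbb E_x[\kappa(x,y)\kappa(x,y')]=\kappa(y,y')/N$. Using Lemma 2.3 with $P=2^qN/L_N$, we obtain for every $x$
$$\mathbb E_y\kappa(x,y)^2\lesssim1/N,\qquad\mathbb E_y\kappa(x,y)^{2R}\lesssim L_N^{1-R}/N.\tag{2.4}$$

*Step 2: Decoupling.* Let $O$ be the off-diagonal part of $K^{[N]}$. Then $\mathcal N(K^{[N]},c_0)\le c_0^{-2R}\operatorname{tr}O^{2R}$. The matrix $O$ is four times the average, over all $S\subset\{1,\dots,M\}$, of the blocks $B=(\kappa(x^i,x^j))_{i\in S,\,j\notin S}$ padded with zeros. By convexity of the Schatten norm, it suffices to bound $\mathbb E\operatorname{tr}(B^\top B)^R$ for fixed $S$.

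*Step 3: Moments.* Let $K'=(\kappa(x^i,x^j))_{i,j\notin S}$. Given the points outside $S$, the rows $b_i$ of $B$ are independent with $\mathbb E\,b_ib_i^\top=K'/N$. By (2.3),
$$\mathbb E\operatorname{tr}(B^\top B)^R\lesssim(M/N)^R\,\mathbb E\operatorname{tr}(K')^R+\sum_{i\in S}\mathbb E|b_i|^{2R}.$$
The nonzero eigenvalues of $K'$ are those of $\sum_{j\notin S}v_jv_j^\top$, where $v_j=N^{-1/2}(\varphi_k(x^j))_{k\in\mathcal J_N}$. Since $\mathbb Ev_jv_j^\top=I/N$ and $|v_j|^2\le4^q$, inequality (2.3) gives
$$\mathbb E\operatorname{tr}(K')^R\lesssim N(M/N)^R+M\lesssim M.$$
Finally, the scalar case of (2.3), applied conditionally on $x^i$, and (2.4) give $\mathbb E|b_i|^{2R}\lesssim(M/N)^R+L_N^{1-R}$. ∎

**Proposition 2.6.** *Let $d\ge2$. There are admissible weights $w$ such that, with probability at least $0.97$, the matrix $K_w$ is invertible and*
$$\operatorname{tr}K_w^{-1}\lesssim M/\tau(M).$$

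*Proof.* With $N_j=2^jM$, let
$$K=K^{(1)}+K^{(2)}+\sum_{j\ge0}2^{-j}\tau(N_j)K^{[N_j]}.$$
The $j$-th summand has at most $2^qN_j$ nonzero weights, each with $w_k\beta(k)\lesssim2^{-j}/N_j$. Thus $cK=K_w$ for some admissible $w$. We claim that
$$\mathbb E\big[1_{E_0}\,\mathcal N(K,\lambda\tau(M))\big]\lesssim M\lambda^2,\qquad0<\lambda\le1.\tag{2.5}$$
We may assume $\lambda^{3/8}\le c_0$, since otherwise the claim is trivial. Write $L=L_M$, so that $M^{2s}\tau(M)=L^{2s}$.

Suppose first that $\lambda\le L^{-4s}$. By Lemma 2.4, on $E_0$ the count in (2.5) is at most the number of $i$ with $Z_i^2>c/(\lambda L^{2s})$. As $\mathbb EZ_i^8\lesssim1$, the expectation is at most $CM(\lambda L^{2s})^4\le CM\lambda^2$.

Now let $\lambda>L^{-4s}$, and choose $j\ge0$ with $2^j\le\lambda^{-1/(8s)}<2^{j+1}$. Then $4^j\le L$, and Lemma 2.2 gives
$$L_{N_j}\ge2^j6^{-j/2}L\ge2^j,\qquad2^{-j}\tau(N_j)\ge2^{-5sj}\tau(M)\ge\lambda^{5/8}\tau(M).$$
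Hence $\mathcal N(K,\lambda\tau(M))\le\mathcal N(K^{[N_j]},c_0)$. Lemma 2.5 with $R=\lceil16s\rceil+1$ bounds the expectation by $CM2^{-j(R-1)}\lesssim M\lambda^2$. This proves (2.5).

On $E_0$ the matrix $K$ is invertible, and
$$\tau(M)\operatorname{tr}K^{-1}\le M+\int_0^1\mathcal N(K,\lambda\tau(M))\,\frac{d\lambda}{\lambda^2}.$$
The assertion follows from (2.5) and Markov's inequality. ∎

## 3. Control systems

As in [9], we treat one row of the dynamics at a time. A *system* is thus a function
$$H(x,u)=F(x)+\sum_{\ell=1}^mG_\ell(x)u_\ell,\qquad F,G_1,\dots,G_m\in\mathcal F.$$

**Assumption 3.1.** The state $x$ is Chebyshev distributed, and $x,u_1,\dots,u_m$ are independent. The distribution $\mu_\ell$ of $u_\ell$ is supported in $[-1,1]$ and has variance $\sigma_\ell^2>0$.

This assumption also holds from now on. We denote the mean of $\mu_\ell$ by $\eta_\ell$, fix any median $\bar u_\ell$, and drop the index $\ell$ when one control is considered. Since $|\eta-\bar u|\le\mathbb E|u-\bar u|\le\mathbb E|u-\eta|\le\sigma$, we have
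$$\sigma^2\le\mathbb E(u-\bar u)^2\le2\sigma^2.\tag{3.1}$$

The data are $(x^i,u^i,H(x^i,u^i))$ for $M$ independent copies of $(x,u)$. A *method* is any measurable, possibly randomized, map from the data to $L_2$. It may depend on $s$, $V$ and the $\mu_\ell$. We set
$$\mathcal R_M(G_\ell)=\inf_{\text{methods}}\ \sup_{\text{systems}}\ \mathbb E\|G_\ell-\tilde G_\ell\|^2.$$
The quantities $\mathcal R_M(F)$ and $\mathcal R_M(H)$ are defined in the same way, the latter with the $L_2$-norm in $(x,u)$. As in [9, Theorem 3.8], the system is fixed before the samples are drawn.

### 3.1. Truncated moments of the control

For $0<p\le2$ and $t>0$, define
$$D_p(\mu,t)=\mathbb E\min\Big\{1,\frac{|u-\bar u|^p}{t^p}\Big\},\qquad\Phi_p(\mu)=\inf_{t>0}\max\Big\{\frac{\tau(M)}{t^2},\ \tau\big(MD_p(\mu,t)\big)\Big\}.$$
We omit $\mu$ where possible. The expression (1.1) is $\Phi_2$. The first argument of the maximum decreases in $t$ and the second is nondecreasing. Hence, for every $t$, the number $\Phi_p$ lies between the two arguments.

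**Lemma 3.2.** *There is $0<t\le2\cdot4^{1/p}$ with $0<D_p(t)\le\frac14$ and*
$$\tau(M)/t^2\asymp\tau(MD_p(t))\asymp\Phi_p.$$

*Proof.* We have $D_p>0$ because $\sigma>0$. Let $g(t)=\tau(MD_p(t))$. Since $D_p(2t)\ge D_p(t)/4$, Lemma 2.2 gives $g(2t)\le6^{2s}g(t)$. Put $t_*=(\tau(M)/\Phi_p)^{1/2}\le1$.

At $2t_*$ the first argument of the maximum is below $\Phi_p$, so $g(2t_*)\ge\Phi_p$. Any point at which the maximum is at most $2\Phi_p$ exceeds $t_*/2$, so $g(t_*/2)\le2\Phi_p$. Thus $g(t_*)\asymp\Phi_p$, and we may take $t=t_*$ if $D_p(t_*)\le\frac14$.

Otherwise $\Phi_p\lesssim\tau(M/4)\lesssim\tau(M)$, so that $t_*\asymp1$. In this case we take $t=2\cdot4^{1/p}$ and use $|u-\bar u|\le2$. ∎

The next lemma provides weights that extract the intercept and the slope of an affine function of the control.

**Lemma 3.3.** *Let $D_2(t)\le\frac14$ and $z=(u-\bar u)/t$. There are functions $\alpha^0,\alpha^1$ of $u$ with*
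$$\mathbb E\alpha^0=\mathbb E[\alpha^1z]=1,\qquad\mathbb E[\alpha^0z]=\mathbb E\alpha^1=0,$$
$$\mathbb E[(\alpha^0)^2(1+z^2)]\le4,\qquad\mathbb E[(\alpha^1)^2(1+z^2)]\le8/D_2(t).$$

*Proof.* Let $v=(1,z)^\top$ and $S=\mathbb E[vv^\top/(1+z^2)]$. Then $D_2(t)/2\le S_{22}\le\frac14$ and $S_{11}=1-S_{22}\ge\frac34$. Each of the events $z>0$ and $z<0$ has probability at most $\frac12$, and their contributions to $S_{12}$ have opposite signs. The Cauchy–Schwarz inequality therefore gives $S_{12}^2\le S_{22}/2$, and so $\det S\ge S_{22}/4$.

The vector $\alpha=(\alpha^0,\alpha^1)^\top=S^{-1}v/(1+z^2)$ satisfies $\mathbb E[\alpha v^\top]=I$ and $\mathbb E[\alpha\alpha^\top(1+z^2)]=S^{-1}$. The diagonal entries of $S^{-1}$ are at most $4$ and $4/S_{22}$. ∎

### 3.2. Weighted multilevel approximation

For each $\mu_\ell$, choose $t_\ell$ by Lemma 3.2 with $p=2$. Put $\delta_\ell=D_2(\mu_\ell,t_\ell)$ and take $z_\ell,\alpha_\ell^0,\alpha_\ell^1$ from Lemma 3.3. Further, let $z_0=\delta_0=1$ and $t_0=m+1$. Then
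$$H=\sum_{\ell=0}^mz_\ell\Gamma_\ell,\qquad\Gamma_0=F+\sum_{\ell\ge1}\bar u_\ell G_\ell,\qquad\Gamma_\ell=t_\ell G_\ell\quad(\ell\ge1),$$
and $\|\Gamma_\ell\|_s\le t_\ell$ for all $\ell\ge0$. Define $\psi_0=\prod_{\ell\ge1}\alpha^0_\ell$, and let $\psi_\ell$ be the same product with $\alpha^0_\ell$ replaced by $\alpha^1_\ell$. By independence, for $0\le\ell,\ell'\le m$,
$$\mathbb E[\psi_\ell z_{\ell'}]=1_{\{\ell=\ell'\}},\qquad\mathbb E\big[\psi_\ell^2\,(z_0^2+\dots+z_m^2)\big]\le2\cdot4^m/\delta_\ell.\tag{3.2}$$
We insert these weights into the iteration of [10, 16].

**Algorithm 3.4.**

**Input:** the data, $s$, $V$ and $\mu_1,\dots,\mu_m$.

1. Set $\tilde\Gamma_0=\dots=\tilde\Gamma_m=0$ and $\varepsilon=6^{-s}/((m+1)2^{q+2}4^m)$. Let $J$ be maximal with $2^{J+1}-1\le M$.
2. For $j=0,\dots,J$, take $N=2^j$ unused samples and evaluate the residual $e=H-\sum_\ell z_\ell\tilde\Gamma_\ell$ at them. With $n_\ell=\lfloor\varepsilon\delta_\ell N\rfloor$, update for all $\ell$
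$$\tilde\Gamma_\ell\leftarrow\tilde\Gamma_\ell+\sum_{k\in\mathcal I_{n_\ell}}\Big(\frac1N\sum_i\psi_\ell(u^i)\,e(x^i,u^i)\,\varphi_k(x^i)\Big)\varphi_k.$$

**Output:** $\tilde G_\ell=\tilde\Gamma_\ell/t_\ell$ for $\ell\ge1$, $\ \tilde F=\tilde\Gamma_0-\sum_{\ell\ge1}\bar u_\ell\tilde G_\ell$ and $\tilde H=\sum_{\ell\ge0}z_\ell\tilde\Gamma_\ell$.

**Proposition 3.5.** *For every system, Algorithm 3.4 achieves $\sum_{\ell=0}^m\mathbb E\|\Gamma_\ell-\tilde\Gamma_\ell\|^2\lesssim\tau(M)$.*

*Proof.* Let $\mathcal E_j$ be this sum after stage $j$. Condition on the stages before $j$, and let $\Delta_\ell=\Gamma_\ell-\tilde\Gamma_\ell$ be the current errors, so that $e=\sum_\ell z_\ell\Delta_\ell$. By (3.2) and the independence of $x$ and $u$, the coefficient added in stage $j$ has mean $c_k(\Delta_\ell)$ and variance at most
$$\frac{2^{q+1}4^m}{N\delta_\ell}\sum_{\ell'}\|\Delta_{\ell'}\|^2.$$
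Since $n_\ell$ is nondecreasing in $j$, the coefficients of $\tilde\Gamma_\ell$ outside $\mathcal I_{n_\ell}$ vanish. These indices contribute at most $t_\ell^2\tau(n_\ell)$ to the squared error. By the choice of $\varepsilon$,
$$\mathcal E_j\le B_j+\tfrac12\,6^{-s}\mathcal E_{j-1},\qquad B_j=\sum_{\ell=0}^mt_\ell^2\,\tau(\varepsilon\delta_\ell2^j).\tag{3.3}$$
We have $\mathcal E_{-1}\le B_{-1}$, and $B_{j-1}\le6^sB_j$ by Lemma 2.2. Induction gives $\mathcal E_j\le2B_j$. Finally, $2^J>M/4$, so Lemmas 2.2 and 3.2 yield $B_J\lesssim\sum_\ell t_\ell^2\tau(\delta_\ell M)\lesssim\tau(M)$. ∎

### 3.3. Error analysis

We now show that no method does better. The following lemma hides the input map behind a Gaussian drift.

**Lemma 3.6.** *Let $m=1$, let $w$ be admissible, let $u_*\in[-1,1]$, and let $n\ge2$ be even. Put*
$$A=(\varphi_k(x^i))_{i\le M,\,k\in\mathcal I_n},\qquad U=\operatorname{diag}(u^i-u_*),\qquad T=\sqrt{\tau(n)/n}\;K_w^{-1/2}UA.$$
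*Suppose that, with probability at least $0.9$, $K_w$ is invertible and at most $n/2$ singular values of $T$ exceed $1$. Then for every method there is a system such that $\|G-\tilde G\|^2\ge10^{-6}\tau(n)$ with probability at least $\frac34$.*

*Proof.* With independent standard Gaussian variables $g_k,g_k'$, let
$$G=\frac1{10}\sqrt{\frac{\tau(n)}n}\sum_{k\in\mathcal I_n}g_k\varphi_k,\qquad F=\frac1{10}\sum_{k\in\mathcal I}\sqrt{w_k}\,g_k'\varphi_k-u_*G.$$
Then $\mathbb E\|G\|_s^2\le0.01$ and $\mathbb E\|F\|_s^2\le0.02$. Hence $F,G\in\mathcal F$ with probability at least $0.97$.

Fix sample points in the event of the hypothesis. Multiplying the observed values by $10K_w^{-1/2}$ gives $Tg+\xi$, where $\xi$ is a standard Gaussian vector independent of $g$. Given the data, $g$ is therefore Gaussian with covariance $(I+T^\top T)^{-1}$. At least $\nu=n/2$ eigenvalues of this matrix are $\ge\frac12$.

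The projection of $g$ onto $\nu$ corresponding eigenvectors has density at most $\pi^{-\nu/2}$. A ball of radius $\varrho$ in $\mathbb R^\nu$ has volume at most $(2\pi\mathrm e\varrho^2/\nu)^{\nu/2}$. For any estimate $\tilde g$, the conditional probability of $|g-\tilde g|^2\le10^{-4}n$ is thus at most $(4\mathrm e\cdot10^{-4})^{\nu/2}\le0.04$.

Altogether, with probability at least $0.83$ we have both $F,G\in\mathcal F$ and $\|G-\tilde G\|^2\ge10^{-6}\tau(n)$. Fubini's theorem provides the required fixed system. ∎

**Theorem 3.7 (Minimal errors).** *Let $d\ge2$ and $s>\frac12$, and let Assumptions 2.1 and 3.1 hold. For all $M\ge1$,*
$$\mathcal R_M(G_\ell)\asymp\Phi_2(\mu_\ell),\qquad\ell=1,\dots,m,$$
$$\mathcal R_M(F)\asymp\tau(M)+\sum_{\ell=1}^m\bar u_\ell^2\,\Phi_2(\mu_\ell),\qquad\mathcal R_M(H)\asymp\tau(M)+\sum_{\ell=1}^m\sigma_\ell^2\,\Phi_2(\mu_\ell).$$
*The constants depend only on $s,q,m$, and Algorithm 3.4 attains all upper bounds. Moreover, for every method and every $\ell$ there is a system with $\|G_\ell-\tilde G_\ell\|^2\gtrsim\Phi_2(\mu_\ell)$ with probability at least $\frac34$.*

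*Proof.* *Step 1: Upper bounds.* Proposition 3.5 and Lemma 3.2 give $\mathbb E\|G_\ell-\tilde G_\ell\|^2\lesssim\tau(M)/t_\ell^2\asymp\Phi_2(\mu_\ell)$. The other two bounds follow from (3.1), the identity
$$H-\tilde H=\Gamma_0-\tilde\Gamma_0+\sum_{\ell\ge1}(u_\ell-\bar u_\ell)(G_\ell-\tilde G_\ell)$$
and its special case $u=0$.

*Step 2: Lower bound for the input map.* We restrict to systems in which all input maps except $G_\ell$ vanish. The other controls are then only auxiliary randomness, so we may assume $m=1$.

Take $w$ from Proposition 2.6 and $t$ from Lemma 3.2, and write $\delta=D_2(t)$. The event $|u-\bar u|\le t$ has probability at least $1-\delta$. Let $u_*$ be the conditional mean of $u$ on this event. In the notation of Lemma 3.6, split $U=U_0+U_1$, where $U_0$ keeps the entries with $|u^i-\bar u|\le t$. Then $\mathbb E\operatorname{rank}U_1\le M\delta$. The diagonal entries of $U_0$ are independent and centred, with variance at most $t^2\delta$.

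The number of singular values of $T$ above $1$ is at most
$$\operatorname{rank}U_1+\frac{\tau(n)}n\,\|K_w^{-1/2}U_0A\|_{\mathrm F}^2,\tag{3.4}$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Fix states in the event of Proposition 2.6 and average over the controls. The mixed terms vanish, so that
$$\mathbb E_u\|K_w^{-1/2}U_0A\|_{\mathrm F}^2\le t^2\delta\sum_i(K_w^{-1})_{ii}(AA^\top)_{ii}\lesssim\frac{t^2\delta\,nM}{\tau(M)}.$$
For $n\ge M\delta$, Lemma 3.2 gives $t^2\tau(n)\lesssim\tau(M)$. The mean of (3.4) is then at most $C_1M\delta$, with a constant $C_1\ge1$ independent of $n$.

Let $n$ be the smallest even integer with $n\ge40C_1M\delta$. By Markov's inequality, (3.4) exceeds $n/2$ with conditional probability at most $0.05$. Hence Lemma 3.6 applies, and $\tau(n)\gtrsim\tau(M\delta)\asymp\Phi_2$ by Lemmas 2.2 and 3.2.

*Step 3: Lower bounds for $F$ and $H$.* Novak [14] proved that every randomized method using $M$ function values has worst-case mean squared error at least $\tau(2M-1)/2$ on $\mathcal F$, see also [10, (2)]. Applied to systems without input, this gives $\mathcal R_M(F),\mathcal R_M(H)\gtrsim\tau(M)$.

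For the systems of Step 2 we have $\bar u_\ell G_\ell=\Gamma_0-F$. Combining any method for $F$ with the estimate $\tilde\Gamma_0$ of Proposition 3.5 shows
$$\bar u_\ell^2\,\Phi_2(\mu_\ell)\lesssim\mathcal R_M(F)+\tau(M)\lesssim\mathcal R_M(F).$$
Finally, any $\tilde H$ yields $\tilde G_\ell=\sigma_\ell^{-2}\mathbb E_u[(u_\ell-\eta_\ell)\tilde H(\cdot,u)]$. By the Cauchy–Schwarz inequality, $\sigma_\ell^2\|G_\ell-\tilde G_\ell\|^2\le\|H-\tilde H\|^2$. Thus $\mathcal R_M(H)\gtrsim\sigma_\ell^2\Phi_2(\mu_\ell)$. ∎

We next ask what can be said from $\lambda_-$ alone. For $m=1$, the moment matrix of $(1,u)$ has determinant $\sigma^2$, and its largest eigenvalue lies in $[1,2]$. Hence $\sigma^2/2\le\lambda_-\le\sigma^2$.

**Corollary 3.8.** *Let $d\ge2$ and $m=1$, and put*
$$\Psi(\sigma)=\inf_{0<y\le M}\max\Big\{\tau(y),\ \frac{y\,\tau(M)}{\sigma^2M}\Big\}.$$
*Every control distribution with variance $\sigma^2$ satisfies*
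$$\Psi(\sigma)\lesssim\mathcal R_M(G)\lesssim\tau(\sigma^2M).$$
*For $\sigma^2\le\vartheta\le1$, the distribution with mass $\vartheta/2$ at each of $\pm\sigma/\sqrt\vartheta$ and mass $1-\vartheta$ at $0$ has variance $\sigma^2$ and*
$$\mathcal R_M(G)\asymp\max\{\Psi(\sigma),\tau(\vartheta M)\}.$$
*In particular, both bounds are attained for all $\sigma$ and $M$.*

*Proof.* The substitution $y=M\sigma^2/t^2$ for $t\ge\sigma$ shows that $\Psi(\sigma)$ is the value of $\Phi_2$ when $D_2(t)=\min\{1,\sigma^2/t^2\}$. In general, (3.1) gives $D_2(t)\le2\min\{1,\sigma^2/t^2\}$ and $D_2(2)\ge\sigma^2/4$. With Lemma 2.2 and Theorem 3.7, this proves the two bounds. For the three-point distribution and $\bar u=0$, we have $D_2(t)=\min\{\vartheta,\sigma^2/t^2\}$. ∎

**Remark 3.9 (Comparison with coupled least squares).** Of the two occurrences of $\lambda_-$ in $\lambda_-^{-1}\tau(\lambda_-M)$, the inner one is necessary and the outer one can be removed.

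The removal persists at the confidence level $1-M^{-r}$, by the median trick, cf. [6]. Suppose that $b=\lceil8r\log M\rceil$ lies in $[1,M]$, and run Algorithm 3.4 on $b$ disjoint batches. Each output is within $\epsilon=C\tau(\lambda_-M/b)^{1/2}$ of $G$ with probability at least $\frac34$. By Hoeffding's inequality, a majority of them is so with probability at least $1-M^{-r}$. In that case, any output within $2\epsilon$ of a majority is within $3\epsilon$ of $G$.

The necessity persists for controls with a density, as considered in [9]. For fixed $M$, approximate the three-point distribution weakly by symmetric densities on $[-1,1]$. The variance converges, and so does $D_2(t)$ at the point $t$ of Lemma 3.2. This value determines $\Phi_2$ up to constants.

The next result shows where a factor $1/\lambda_-$ is unavoidable.

**Proposition 3.10.** *Let $d\ge2$ and $m=1$. With probability at least $\frac34$, there is a system, depending on the sample points, with $H(x^i,u^i)=0$ for all $i$ and*
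$$\|G\|^2\gtrsim\min\{1,\tau(M)/\lambda_-\}.$$

*Proof.* Take $w$ from Proposition 2.6, and put $y=(u^i-\eta)_i$ and $v=K_w^{-1}y$. Since $\mathbb E_u[y^\top v]=\sigma^2\operatorname{tr}K_w^{-1}$, we have $y^\top v\lesssim\sigma^2M/\tau(M)$ with probability at least $\frac34$. The function $f$ with coefficients $c_k(f)=w_k\sum_iv_i\varphi_k(x^i)$ interpolates $y$. By admissibility,
$$\|f\|_s^2\le v^\top K_wv/M\lesssim\sigma^2/\tau(M).$$
Now take the constant $G=1/(1+\|f\|_s)$ and $F=-(\eta+f)G$. ∎

This system cannot be distinguished from the zero system. An error guarantee that holds for all systems on one event of probability above $\frac14$ is therefore at least of order $\min\{1,\tau(M)/\lambda_-\}$.

### 3.4. Univariate state

For $d=1$, a fraction of order $\varrho$ of the states has a neighbour within $\varrho/M$ in the angle variable. The drift almost cancels on such pairs. As a result, the second truncated moment is replaced by essentially the first.

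**Theorem 3.11.** *Let $d=m=q=1$, $s\ge1$ and $0<p<1$. For every control distribution as in Assumption 3.1 and every $M\ge1$,*
$$\Phi_p\lesssim\mathcal R_M(G)\lesssim\Phi_1,$$
*with constants depending only on $s$ and $p$.*

*Proof.* *Step 1: A modified update.* For $M=1$ the upper bound holds with $\tilde G=0$, so let $M\ge2$. Choose $t_1$ by Lemma 3.2 for the exponent $1$, and put $\delta_1=D_1(t_1)$ and $z=(u-\bar u)/t_1$. Since $D_2\le D_1$, Lemma 3.3 provides $\psi_0$.

We run Algorithm 3.4 with a smaller constant $\varepsilon$, fixed in Step 2. Stage $j$ now uses two independent batches of size $N=2^j$, and we perform as many stages as $M$ allows. The update of $\tilde\Gamma_0$ uses the first batch and is unchanged.

For $0<\varrho\le1$, let
$$P_\varrho(\theta,\theta')=\frac\pi{2\varrho}\sum_\pm1_{\{\operatorname{dist}(\theta\pm\theta',\,2\pi\mathbb Z)\le\varrho\}}.$$
This kernel is symmetric, is bounded by $\pi/\varrho$, and has mean one in each variable. It describes a uniform shift by at most $\varrho$ on the circle, followed by reflection into $[0,\pi]$. Extending $f$ evenly to the circle, we thus get
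$$\mathbb E\big[P_\varrho(\theta,\theta')(f(\theta)-f(\theta'))^2\big]\le\varrho^2\|\partial_\theta f\|^2.\tag{3.5}$$
For independent samples $Y=(\theta,z)$ and $Y'=(\theta',z')$, put
$$\rho=\min\{1,|z-z'|\}\,1_{\{|z'|\le1\}},\qquad W=\rho\,P_{\rho/N}(\theta,\theta'),\qquad Q=\frac{e(Y)-e(Y')}{z-z'},$$
where pairs with $\rho=0$ contribute zero. Each of the events $z'\in[-1,0]$ and $z'\in[0,1]$ has probability at least $\frac12-\delta_1\ge\frac14$. Choosing the one opposite in sign to $z$ shows $\bar\rho:=\mathbb E\rho\ge\delta_1/4$.

For $k\in\mathcal I_{n_1}$, we add to the $k$-th coefficient of $\tilde\Gamma_1$ the average of $\phi_k=WQ\varphi_k(\theta)/\bar\rho$ over all $N^2$ pairs from the two batches.

*Step 2: Its error.* Condition on the earlier stages and write $e=\Delta_0+z\Delta_1$. Put
$$\mathcal E=\|\Delta_0\|^2+\|\Delta_1\|^2,\qquad\mathcal E'=2N^{-2}\big(\|\partial_\theta\Delta_0\|^2+\|\partial_\theta\Delta_1\|^2\big).$$
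We have $Q=\Delta_1(\theta)+Q_1$ with $Q_1=(e(\theta,z')-e(\theta',z'))/(z-z')$. By (3.5), $\mathbb E[WQ_1^2]\le\bar\rho\,\mathcal E'$. Moreover, $\mathbb E[Wg(\theta)]=\bar\rho\,\mathbb Eg$ for every integrable $g$. Hence
$$\mathbb E\phi_k=c_k(\Delta_1)+\mathbb E[WQ_1\varphi_k]/\bar\rho,\qquad\big|\mathbb E[WQ_1g(\theta)]\big|\le\bar\rho\sqrt{\mathcal E'}\,\|g\|.$$
By duality, the squared biases sum to at most $\mathcal E'$.

The variance of the average over pairs is at most
$$\frac1N\mathbb E\big(\mathbb E[\phi_k|Y]\big)^2+\frac1N\mathbb E\big(\mathbb E[\phi_k|Y']\big)^2+\frac1{N^2}\mathbb E\phi_k^2\lesssim\frac{\mathbb E[WQ^2]}{N\bar\rho^2}\lesssim\frac{\mathcal E+\mathcal E'}{N\delta_1}.$$
Here we used the Cauchy–Schwarz inequality with $\mathbb E[W|Y]\le1$ and $\mathbb E[W|Y']\le1$, as well as $W\le\pi N$. The $n_1$ variances therefore sum to at most $C\varepsilon(\mathcal E+\mathcal E')$.

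The frequencies $k<\varepsilon N$ contribute at most $2\varepsilon^2\mathcal E$ to $\mathcal E'$. At all other frequencies, $\Delta_\ell$ and $\Gamma_\ell$ have the same coefficients. As $s\ge1$, these contribute at most $CN^{-2}(\varepsilon N)^{2-2s}\le C_\varepsilon\tau(N)$. In place of (3.3), we obtain
$$\mathcal E_j\le C_\varepsilon B_j+C\varepsilon\,\mathcal E_{j-1},$$
with $C$ independent of $\varepsilon$. Choose $\varepsilon$ such that $C\varepsilon\le\frac126^{-s}$. The induction of Proposition 3.5 now gives $\mathbb E\|G-\tilde G\|^2\lesssim\tau(M)/t_1^2\asymp\Phi_1$.

*Step 3: The kernel matrix.* Let $w=cw^\circ$ be admissible. With probability at least $0.99$, the angles $\theta^i$ are distinct and lie in $(h,\pi-h)$. Write $j\sim i$ if $j\ne i$ and $|\theta^j-\theta^i|\le2h$, and let $\nu_i$ be the number of such $j$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and define
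$$X_i=\prod_{j\sim i}\frac{8h}{|\theta^i-\theta^j|}\ge1,\qquad f_i(\theta)=\chi\Big(\frac{\theta-\theta^i}h\Big)\prod_{j\sim i}\frac{\theta-\theta^j}{\theta^i-\theta^j}.$$
Then $f_i(\theta^j)=1_{\{i=j\}}$. The polynomial factor is bounded by $2^{-\nu_i}X_i$ on the complex disc $|\theta-\theta^i|\le2h$. Cauchy's estimates and (2.1) give $\|f_i\|_\circ^2\lesssim M^{2s}4^{-\nu_i}X_i^2$. The support of $f_i$ meets at most $\nu_i$ of the other supports, so
$$\Big\|\sum_iy_if_i\Big\|_\circ^2\le\sum_i(1+\nu_i)y_i^2\|f_i\|_\circ^2\lesssim M^{2s}\sum_iX_i^2y_i^2.$$
By (2.2), $K_w\succeq c\,\tau(M)\operatorname{diag}(X_i^{-2})$. Conditioning on $\theta^i$ and using $p<1$, we also get
$$\mathbb EX_i^p\le\Big(1+\frac2\pi\int_0^{2h}(8h/y)^p\,dy\Big)^M\lesssim1.$$

*Step 4: The lower bound.* Now choose $t$ by Lemma 3.2 for the exponent $p$, and put $u_*=\bar u$ and $z^i=(u^i-\bar u)/t$. Split $U=U_0+U_1$, where $U_0$ keeps the entries with $|z^i|X_i\le1$. For $n\ge MD_p(t)$ we have $t^2\tau(n)\lesssim\tau(M)$. By Step 3, the quantity (3.4) is then at most
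$$C\sum_i\min\{1,|z^i|X_i\}^2\le C\sum_i\min\{1,|z^i|\}^pX_i^p.$$
The expectation of the right-hand side is at most $CMD_p(t)$. We conclude by Lemma 3.6, as in Step 2 of the proof of Theorem 3.7. ∎

## 4. Examples

We evaluate the results for $m=1$. In this section $d$ and $V$ are fixed, constants may depend on them, and $q=\max_{v\in V}|v|$. Counting lattice points in hyperbolic crosses gives the classical relation $\tau(y)\asymp y^{-2s}(\log y)^{2s(q-1)}$ for $y\ge2$, cf. [3].

### 4.1. Small perturbations and rare pulses

Let $d\ge2$ and $\sigma^2\ge M^{-1/2}$. Then $\tau(y)\asymp(M/y)^{2s}\tau(M)$ for $\sigma^2M\le y\le M$. The two terms in $\Psi$ balance at $y=\sigma^{2/(2s+1)}M$, and Corollary 3.8 becomes
$$\lambda_-^{-2s/(2s+1)}\,\tau(M)\lesssim\mathcal R_M(G)\lesssim\lambda_-^{-2s}\,\tau(M).$$
Any exponent $\gamma\in[\frac{2s}{2s+1},2s]$ is attained by the three-point distribution with $\vartheta=\sigma^{\gamma/s}$. The extreme cases are the following.

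| Control | $\mathcal R_M(G)/\tau(M)$ | $\mathcal R_M(H)/\tau(M)$ |
|---|---|---|
| $u=\pm\sigma$ in every sample | $\lambda_-^{-2s/(2s+1)}$ | $1$ |
| $u=\pm1$ with probability $\sigma^2$, otherwise $0$ | $\lambda_-^{-2s}$ | $\lambda_-^{1-2s}$ |

Both controls have the same moment matrix. Since $\frac{2s}{2s+1}<1<2s$, the quantity $\tau(M)/\lambda_-$ is neither an upper nor a lower bound for the order of $\mathcal R_M(G)$. Among all distributions with a given variance, perturbing every sample by the same small amplitude is optimal up to a constant.

### 4.2. Vanishing excitation

Let $d\ge2$ and let the control distribution $\mu_M$ depend on $M$. Then
$$\mathcal R_M(G)\to0\quad\Longleftrightarrow\quad a_M:=M\,D_2\big(\mu_M,\sqrt{\tau(M)}\big)\to\infty.$$
Indeed, the choice $t=\sqrt{\tau(M)}$ shows $\Phi_2\ge\tau(a_M)$. For $a_M\ge1$, the choice $t=a_M^{1/4}\sqrt{\tau(M)}$ shows $\Phi_2\le\max\{a_M^{-1/2},\tau(a_M^{1/2})\}$.

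For $u=\pm\sigma_M$, the criterion reads $\sigma_M^2M/\tau(M)\to\infty$. Thus the effect of the control may lie almost a factor $\sqrt M$ below the best attainable accuracy for the drift.

### 4.3. One versus two state variables

Let $q=1$, $s\ge1$ and $u=\pm\sigma$ with equal probabilities. Then $D_p(t)=\min\{1,\sigma/t\}^p$, and balancing at $t=\sigma^{sp/(sp+1)}$ gives
$$\Phi_p\asymp\min\big\{1,\ M^{-2s}\lambda_-^{-sp/(sp+1)}\big\}.$$
For $d=1$, Theorem 3.11 shows that the exponent $s/(s+1)$ is attained and that no smaller one is possible. For additive functions of two variables, Theorem 3.7 gives the larger exponent $2s/(2s+1)$. Both classes have $\tau(M)\asymp M^{-2s}$. The cost of weak excitation is therefore not determined by the order of $\tau$ alone.

## 5. Conclusions

For independent noise-free samples and $d\ge2$, we have determined the minimal errors for drift, input map and dynamics under Assumptions 2.1 and 3.1. The constants are uniform in the sample size, the state dimension and the control distribution. The relevant measure of excitation is a truncated variance. In terms of $\lambda_-$ alone, the optimal bound for a single input map is $\tau(\lambda_-M)$.

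Our method uses the control distribution, and we make no claim that unweighted least squares attains the same errors. For $d=1$, we have treated only one input and $s\ge1$, and the gap between $\Phi_p$, $p<1$, and $\Phi_1$ remains open.
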